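# Limit laws of bivariate excess probabilities in almost every direction

Claude

*Autonomous unpublished manuscript*

Let $(X,Y)$ be a random vector and let $X_t=X+tY$. If $(X,Y)$ is elliptical with a rapidly varying radial component, the conditional excess probability $P(Y\le y\mid X_t>x)$ has a Gaussian approximation for large $x$. Without ellipticity, any law can be the limit for a given $t$. We consider an arbitrary vector, and the values of $t$ for which a conditional limit exists and $Y$ fluctuates on a larger scale than the excess of $X_t$. Under asymptotic independence, the second requirement fails for at most countably many $t$. We prove that for almost every such $t$, the limit is determined by the extreme value index $\gamma$ of $X_t$. It is Gaussian if $\gamma=0$, symmetric beta if $\gamma<0$ and inverse gamma if $\gamma>0$. Outside a countable set it solves Pearson's equation. A bound on the normalization, a multivariate version and a prediction procedure are also given.

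## 1. Introduction

Suppose that a portfolio $X_t=X+tY$ takes an exceptionally large value, and that one asks how the asset $Y$ behaves. The answer is described by
$$\theta_t(x,y)=P(Y\le y\mid X_t>x).$$
When the sample contains few or no exceedances of $x$, this function has to be estimated through a limit theorem. Such a theorem is most useful when it leaves only a few possible limits, as the Fisher–Tippett theorem does for maxima.

For elliptical vectors with a rapidly varying radial component, the limit is Gaussian; see Berman [6] and Abdous *et al.* [1]. Abdous, Fougères, Ghoudi and Soulier [2] built estimators on this fact, and closed their paper by suggesting that these could serve outside the elliptical family. The known extensions rest on geometric hypotheses. Balkema and Embrechts [3] study convergence to a single law for half-spaces diverging in any manner, and give sufficient conditions on the level sets of the density. Fougères and Soulier [10] and Barbe and Seifert [5] use polar representations, and find non-Gaussian limits as well.

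The general framework is the conditional extreme value model of Heffernan and Tawn [13] and Heffernan and Resnick [12]; see also Das and Resnick [7] and Drees and Janßen [8]. In this model every non-degenerate law occurs as a limit ([12], Section 3). Fougères and Soulier [11] identify this as an obstacle to a general statistical theory. The limit is therefore estimated nonparametrically, and normality serves in [13] only as a working assumption for fitting the normalizing functions.

The purpose of this paper is to show that a three types theorem nevertheless holds for almost every $t$. We assume no density, no moments, no shape of level sets and no uniformity in $t$. In the Gumbel domain, the conclusion is that the Gaussian limit of the elliptical model is the only one that asymptotically independent portfolios can have on a set of directions of positive measure.

The mechanism is as follows. At a high threshold, a tiny change of $t$ amounts to a tilt of order one in the normalized coordinates. Neighboring directions have almost the same limit, so the limit must reproduce itself under tilting. The use of symmetries of limit laws is central in [3] and in Balkema, Klüppelberg and Resnick [4], where normal and gamma laws are shown to be the only limits of exponential families. The principle that unique local limits acquire extra invariance at almost every point comes from geometric measure theory; see Falconer [9] and Mattila [14]. Here it leads to Pearson's equation. A second argument, which compares the normalizations along a chain of directions, removes the remaining shape parameter.

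Section 2 states the results and gives examples. Section 3 describes a statistical consequence, and Section 4 contains some comments. All proofs are in the Appendix.

## 2. Asymptotic approximation

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. We first recall the elliptical result ([1, 6]; see also [10], Theorem 1).

**Theorem 1.** *Let $(X,Y)$ be a standard elliptical vector with correlation $\rho\in(-1,1)$, whose radial component is unbounded and in the Gumbel domain of attraction, with auxiliary function $\psi$. Given $X>x$, the pair*
$$\left(\frac{X-x}{\psi(x)},\ \frac{Y-\rho x}{\sqrt{(1-\rho^2)x\psi(x)}}\right)$$
*converges in law, as $x\to\infty$, to independent standard exponential and standard normal variables.*

From now on, $(X,Y)$ is arbitrary. Let $F_t$ be the distribution function of $X_t$ and $x_t^*\le\infty$ its upper endpoint.

**Definition 1.** The direction $t\in\mathbb R$ is *regular* if there are functions $\psi_t>0$, $a_t>0$ and $m_t$ such that
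$$\mathcal L\left(\frac{X_t-x}{\psi_t(x)},\ \frac{Y-m_t(x)}{a_t(x)}\ \Big|\ X_t>x\right)\Rightarrow K_t,\qquad x\uparrow x_t^*. \tag{1}$$
Here $K_t$ is a probability on $\mathbb R^2$, its first margin has the generalized Pareto survival function $(1+\gamma_tv)_+^{-1/\gamma_t}$, $v\ge0$, and its second margin $G_t$ is not a point mass. A regular direction is *dispersive* if
$$\limsup_{x\uparrow x_t^*}\frac{a_t(x)}{\psi_t(x)}=\infty. \tag{2}$$

Condition (1) is the conditional extreme value model for $(X_t,Y)$. Condition (2) holds in Theorem 1, because $\psi(x)=o(x)$. It will be related to the tail dependence coefficient
$$\chi(t,u)=\liminf_{p\downarrow0}P\{X_u>F_u^{\leftarrow}(1-p)\mid X_t>F_t^{\leftarrow}(1-p)\}.$$

### 2.1. Main results

For $\gamma\ge-2$, define a probability $L_\gamma$ on $(0,\infty)\times\mathbb R$ by $L_\gamma((v,\infty)\times dw)=f_\gamma(v,w)\,dw$, $v\geq 0$, where
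$$f_\gamma(v,w)=\begin{cases}c_\gamma\,(1+\gamma v-w^2)_+^{-1/\gamma-1/2},&-2\le\gamma<0,\\[2pt] e^{-v}\varphi(w),&\gamma=0,\\[2pt] c_\gamma\,w^{-1/\gamma-1}e^{-(1+\gamma v)/w}\,\mathbf 1_{\{w>0\}},&\gamma>0.\end{cases} \tag{3}$$
The $c_\gamma$ are normalizing constants, and $x_+^0=\mathbf 1_{\{x>0\}}$. The second margin of $L_\gamma$ is symmetric beta, normal or inverse gamma, respectively. A law is *of type $L_\gamma$* if it is the image of $L_\gamma$ under $(v,w)\mapsto(v,\lambda w+b)$ with $\lambda\ne0$.

**Theorem 2.** *Let $(X,Y)$ be any random vector.*

(i) *For Lebesgue almost every dispersive $t$, one has $\gamma_t\ge-2$ and $K_t$ is of type $L_{\gamma_t}$.*

(ii) *For all but countably many dispersive $t$, the law $G_t$ solves Pearson's equation*
$$\int Q_2f'\,dG_t=\int Q_1f\,dG_t,\qquad f\in C_c^\infty(\mathbb R), \tag{4}$$
*for some polynomials with $\deg Q_i\le i$, not both zero. When $\gamma_t=0$, it is a normal, gamma or reflected gamma law, up to location and scale.*

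(iii) *Let $\mathcal T$ be a Borel set of regular directions such that $\chi(t,u)=0$ for all distinct $t,u\in\mathcal T$. Then all but countably many points of $\mathcal T$ are dispersive.*

The next result shows that the normalization $\sqrt{x\psi(x)}$ of Theorem 1 is, in almost every direction, the largest possible.

**Theorem 3.** *Consider the dispersive directions $t$ such that $\gamma_t=0$, $x_t^*=\infty$ and $P(|Y|>B_tx)=o(P(X_t>x))$ for some constant $B_t$. For almost every such $t$,*
$$\liminf_{x\to\infty}\frac{a_t(x)}{\sqrt{x\psi_t(x)}}<\infty.$$

Finally, let $Y=(Y_1,\dots,Y_d)$ and $X_t=X+\langle t,Y\rangle$, $t\in\mathbb R^d$. Call $t$ dispersive if (1) holds with coordinatewise normalization, no margin of the limit is degenerate, and (2) holds for every coordinate of $a_t$. Let $(V,W)$ have law $K_t$.

**Theorem 4.** *For almost every dispersive $t\in\mathbb R^d$, each pair $(V,W_i)$ is of type $L_{\gamma_t}$, and the following hold.*

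(i) *If $\gamma_t=0$, then $W$ is a Gaussian vector independent of $V$.*

(ii) *If $\gamma_t<0$, then $W$ is an elliptical vector.*

(iii) *If $\gamma_t>0$, then $W$ is concentrated on a line.*

*Singular covariance matrices are allowed in* (i) *and* (ii).

### 2.2. Remarks and examples

The first two examples show that every $L_\gamma$ occurs on an interval of dispersive directions, so that the list (3) is exact.

***Example 1 (Elliptical vectors).*** Under the assumptions of Theorem 1, every direction is dispersive with limit $L_0$. For $-2<\gamma<0$, take a density proportional to $(1-x^2-y^2)_+^{-1/\gamma-3/2}$. At $t=0$, the choices $\psi(x)=|\gamma|(1-x)$, $a(x)=\sqrt{2(1-x)}$ and $m=0$ give $L_\gamma$. The other directions follow by rotation, since $\psi=o(a)$. The uniform law on the circle gives $L_{-2}$. These limits are the Gauss-exponential and parabolic laws of [3].

***Example 2 (The inverse gamma limit).*** Fix $\gamma>0$. Let $(\Theta,Y)$ have density $Cy^{-1/\gamma-1}(\log y)^\vartheta$ for $0<\vartheta<1$, $y>e$, and put $X=-\Theta Y$. For $0<t<1$ and large $x$,
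$$P(X_t>x,\ Y\in dy)=Cy^{-1/\gamma-1}\,\frac{(\log y)^{t-x/y}-1}{\log\log y}\,\mathbf 1_{\{y>x/t\}}\,dy.$$
Replace the threshold by $x(1+\gamma v)$, substitute $y=wa(x)$ with $a(x)=x\log\log x$, and divide by $Ca(x)^{-1/\gamma}(\log x)^t/\log\log x$. The resulting density in $w$ tends to $w^{-1/\gamma-1}e^{-(1+\gamma v)/w}$ and is dominated by $w^{-1/\gamma-1}e^{-1/w}(2+\log^+w)$. Hence every $t\in(0,1)$ is dispersive, with $\psi_t(x)=\gamma x$ and $K_t=L_\gamma$. This law has no elliptical counterpart, and is not one of the multivariate generalized Pareto laws of [3].

***Example 3 (Exceptional directions occur).*** Let $X$ be standard normal, and let $Y$ be independent of $X$ with any non-degenerate law $G$. Then $t=0$ is dispersive and $G_0=G$. The examples of [10] whose limits do not solve (4) are of the same nature. By Theorem 2(ii), one vector can have such limits in at most countably many dispersive directions.

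***Example 4 (Condition (2) is needed).*** Let $X$ be standard exponential, and let $Y$ be independent of $X$, bounded and non-degenerate, with law $G$. For large $x$,
$$P(X_t>x+v,\ Y\in dy)=e^{-x-v}e^{ty}G(dy).$$
Every $t$ is regular with $a_t=\psi_t=1$, and $G_t$ is an exponential tilt of the arbitrary law $G$. Here all the $X_t$ are asymptotically dependent.

***Remark 1.*** In the parametrization of Heffernan and Tawn [13], $\psi_t$ is constant, $m_t$ is linear and $a_t(x)=x^{b_t}$. If $b_t>0$, the direction is dispersive, and normalizing at $X_t$ is equivalent to normalizing at $x$. For almost every such direction, the Gaussian working assumption is thus asymptotically correct. Under the tail condition of Theorem 3, one also has $b_t\le1/2$ almost everywhere.

## 3. Statistical procedure

When the shape of $G_t$ is known, a fixed number of extreme observations is enough for calibrated prediction. Consider $n$ independent copies of $(X,Y)$ and fix $k\ge2$. Select the $k$ observations with the largest values of $X_t$, breaking ties at random. Let $\bar Y$ and $S_Y^2$ be the mean and the unbiased sample variance of their $Y$ values. For $\vartheta\in(0,1)$, define
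$$\hat y_n=\bar Y+\sqrt{1+1/k}\;\mathsf t_{k-1}(\vartheta)\,S_Y, \tag{5}$$
where $\mathsf t_{k-1}$ is the Student quantile function with $k-1$ degrees of freedom.

**Proposition 1.** *For almost every dispersive $t$ with $\gamma_t=0$, the following holds. If $nP(X_t>x_n)$ has a positive finite limit, then for every real $z$,*
$$\theta_t(x_n,\bar Y+zS_Y)\Rightarrow\Phi(\bar W+zS_W),$$
*where $\bar W$ and $S_W$ are computed from $k$ independent standard normal variables. In particular, $E[\theta_t(x_n,\hat y_n)]\to\vartheta$.*

The limit of $nP(X_t>x_n)$ may be arbitrarily small, in which case $x_n$ lies beyond the sample with probability close to one. Neither the auxiliary function nor the normalizing functions need to be modeled.

## 4. Concluding remarks

In almost every dispersive direction, the tail index of the portfolio determines the conditional limit law of the asset. In particular, the Gaussian form of the approximation in [2] does not depend on ellipticity, although its centering and scale do.

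The results classify limits and do not assert that they exist. They also give no information about one prescribed direction. Coordinate axes can be exceptional, as Example 3 shows. Whether the null set in Theorem 2(i) can be uncountable is left open.

## Appendix

Until the end of Lemma 4, we allow $Y=(Y_1,\dots,Y_d)$ and put $X_t=X+tY_1$, $t\in\mathbb R$. Operations on vectors are coordinatewise, and (2) refers to $Y_1$. The extra coordinates are needed only for Theorem 4.

**Canonical normalization.** Let $\xi$ be uniform on $(0,1)$ and independent of $(X,Y)$. Then
$$U_t=1-F_t(X_t)+\xi\{F_t(X_t)-F_t(X_t-)\}$$
is uniform. For $\ell>0$, put $H_t(\ell)=\{U_t\le e^{-\ell}\}$ and $q_t(\ell)=F_t^{\leftarrow}(1-e^{-\ell})$. These events decrease with $\ell$, and
$$P(H_t(\ell))=e^{-\ell},\qquad\{X_t>q_t(\ell)\}\subset H_t(\ell)\subset\{X_t\ge q_t(\ell)\}. \tag{6}$$

Fix an integer $J\ge3$. Define the *location* of a law on $\mathbb R$ as the average of its quantile function over $[1/J,1-1/J]$. Define its *scale* as the average absolute deviation of the quantile function from the location, over the same interval. Both functionals are weakly continuous and equivariant under increasing affine maps. A non-degenerate law has positive scale for large $J$.

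Conditionally on $H_t(\ell)$, let $\tilde\psi_t(\ell)$ be the scale of $X_t$, and let $\tilde m_t(\ell)$ and $\tilde a_t(\ell)$ be the vectors of locations and scales of the $Y_i$. They are continuous in $\ell$ and Borel in $t$. When the scales are positive, put
$$Z_t(\ell)=\left(\frac{X_t-q_t(\ell)}{\tilde\psi_t(\ell)},\ \frac{Y-\tilde m_t(\ell)}{\tilde a_t(\ell)}\right),\qquad\delta_t(\ell)=\frac{\tilde\psi_t(\ell)}{\tilde a_{t,1}(\ell)}.$$
Let $E_J$ be the set of $t$ for which the scales are eventually positive and $\mathcal L(Z_t(\ell)\mid H_t(\ell))\Rightarrow\tilde K_t$ as $\ell\to\infty$, where the first margin of $\tilde K_t$ is generalized Pareto up to scale and the other margins are non-degenerate. Since $q_t$ is left continuous, convergence can be tested along rational $\ell$. So $E_J$ and the map $t\mapsto\tilde K_t$ are Borel.

Suppose that $t$ is regular. The first margin of $K_t$ is continuous, so $X_t$ has no atom at $x_t^*$ and $P(X_t=x\mid X_t\ge x)\to0$. The conditionings on $H_t(\ell)$ and on $\{X_t>q_t(\ell)\}$ are therefore asymptotically equal in total variation. Moreover, every $\{X_t>x\}$ with $x$ near $x_t^*$ equals some $H_t(\ell)$ almost surely. By continuity of location and scale, $t\in E_J$ for large $J$, and $\tilde K_t$ is a coordinatewise increasing affine image of $K_t$. For the same reason, (2) is equivalent to
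$$\liminf_{\ell\to\infty}\delta_t(\ell)=0.$$
On $E_J$, we take this Borel condition as the definition of dispersiveness.

Call a compact set $C\subset E_J$ *uniform* if $t\mapsto\tilde K_t$ is continuous on $C$, the scales are positive beyond a common level, and the convergence is uniform on $C$ in the Prokhorov metric. By the theorems of Lusin and Egorov, a Borel subset of $E_J$ of positive Lebesgue measure contains a uniform set of positive measure. An uncountable Borel subset carries a non-atomic probability, so by the same theorems it contains an uncountable uniform set.

**Transition maps.** Fix a uniform set $C$ and a point $t_0\in C$, and write $K=\tilde K_{t_0}$. After multiplying all the $\tilde\psi_t$ by one constant, the first margin of $K$ is standard generalized Pareto. Let $\gamma$ be its index and $p_\gamma$ its density. Let $(V,W)$ have law $K$. Choose $\varepsilon\in(0,1)$ so that every atom of every margin of $K$ has mass less than $1-\varepsilon$.

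For $t,u\in C$, large $\ell$ and $h\ge0$, the identity $X_u=X_t+(u-t)Y_1$ gives $Z_u(\ell+h)=g(Z_t(\ell))$. The *transition map* $g$ has the form
$$g(v,w)=\left(\frac{v+sw_1-c}{\kappa},\ \frac{w-b}{\lambda}\right),\qquad\kappa>0,\ \lambda\in(0,\infty)^d, \tag{7}$$
with
$$s=\frac{u-t}{\delta_t(\ell)},\qquad\frac{\kappa}{\lambda_1}=\frac{\delta_u(\ell+h)}{\delta_t(\ell)}. \tag{8}$$
To the same data we attach
$$D=P(H_u(\ell+h)^c\mid H_t(\ell)),$$
which is continuous in $\ell$. The norm of an affine map is the largest absolute value of its coefficients. The maps (7) with $\|g-\mathrm{id}\|\le1/2$ form a compact set.

**Lemma 1.** *Let $t_n,u_n\to t_0$ in $C$, $\ell_n\to\infty$ and $h_n\to0$. If $s_n\to0$ and $D_n\le\varepsilon$, then $g_n\to\mathrm{id}$ and $D_n\to0$.*

**Proof.** Denote the two events by $H_n,H_n'$, and the two vectors by $Z_n=(V_n,W_n)$ and $Z_n'=g_n(Z_n)$. Since $C$ is uniform, $\mathcal L(Z_n\mid H_n)$ and $\mathcal L(Z_n'\mid H_n')$ both tend to $K$.

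The laws of $Z_n$ and $Z_n'$ given $H_n\cap H_n'$ are bounded by $(1-\varepsilon)^{-1}$ times these two laws. They are thus tight, and their limit points have non-degenerate margins by the choice of $\varepsilon$. Since $s_nW_{n,1}\to0$ in conditional probability, the convergence of types theorem applies to each coordinate. Every subsequence therefore has a further subsequence along which $g_n\to g$, where $g$ has the form (7) with $s=0$. We work along such a subsequence.

Suppose that $c\le0$. By (6), $V_n+s_nW_{n,1}\le c_n$ on $H_n\setminus H_n'$. Hence $\limsup D_n\le P(V\le c)=0$.

Suppose that $c>0$. On $H_n'\setminus H_n$ we have $V_n\le0$. Given $H_n'$, however, $V_n$ converges in law to $\kappa V+c>0$. So $P(H_n^c\mid H_n')\to0$. As $P(H_n')/P(H_n)\to1$, we again obtain $D_n\to0$.

It follows that both $Z_n$ and $Z_n'$ converge in law to $K$ given $H_n\cap H_n'$. Thus $g$ preserves $K$. An increasing affine map of the line which preserves a non-degenerate law is the identity, so $g=\mathrm{id}$. □

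The hypothesis on $D_n$ is needed because a slightly tilted half-space could be dominated by mass far from the normalized window. The next lemma excludes this by continuity in the level.

**Lemma 2.** *Let $0<\eta\le1/2$. For all sufficiently small $r>0$, there are arbitrarily large $\ell_0$, and for each of them a neighborhood $I$ of $t_0$, with the following property. If $t,u\in C\cap I$ and*
$$|u-t|\le r\delta_t(\ell)\quad\text{for all }\ell\in[\ell_0,\ell_1],$$
*then, with $h=0$, we have $D<\varepsilon$ and $\|g-\mathrm{id}\|\le\eta$ for all $\ell\in[\ell_0,\ell_1]$.*

**Proof.** By Lemma 1, for small $r$ the implication
$$D\le\varepsilon\quad\Longrightarrow\quad D<\varepsilon\ \text{ and }\ \|g-\mathrm{id}\|\le\eta \tag{9}$$
holds whenever $t,u\in C$ are within $r$ of $t_0$, $\ell\ge1/r$ and $|s|\le r$.

Take a continuity point $x$ of $F_{t_0}$ such that $\ell_0=-\log P(X_{t_0}>x)\ge1/r$. Such $\ell_0$ can be arbitrarily large. As $t\to t_0$,
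$$P(\{X_t>x\}\,\triangle\,\{X_{t_0}>x\})\to0.$$
The events $H_t(\ell_0)$ and $\{X_t>x\}$ are nested by (6), and the difference of their probabilities tends to zero. Hence $D<\varepsilon$ at level $\ell_0$ for all $t,u$ in a small neighborhood $I$ of $t_0$. By (9), the continuous function $D$ cannot take the value $\varepsilon$ on $[\ell_0,\ell_1]$. Both assertions follow. □

**Symmetries of the limit.** Let $\Omega=(0,\infty)\times\mathbb R^d$, so that $K(\Omega)=1$. Let $\mathcal S$ be the set of pairs $(g,h)$, with $g$ of the form (7) and $h\ge0$, such that
$$\int F\circ g\,dK=e^{-h}\int F\,dK\quad\text{whenever }F,\ F\circ g\in C_c^\infty(\Omega).$$
Limits of transition maps belong to this set:
$$\text{if }t_n,u_n\to t_0\text{ in }C,\ \ \ell_n\to\infty,\ \ h_n=h\ \text{ and }\ g_n\to g\text{ of the form (7)},\ \text{ then }(g,h)\in\mathcal S. \tag{10}$$
Indeed, $F\circ g_n$ is supported in $\Omega$ for large $n$. By (6),
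$$e^{-\ell_n}E[F\circ g_n(Z_n)\mid H_n]=E[F(Z_n')]=e^{-\ell_n-h}E[F(Z_n')\mid H_n'],$$
and it remains to multiply by $e^{\ell_n}$ and pass to the limit.

By a *field* we mean an operator
$$A=\{\tau w_1+A_0(v)\}\partial_v+\sum_{i=1}^dA_i(w_i)\partial_i,$$
where $\tau$ is real and the $A_i$ are affine functions of one variable. We identify $A$ with the affine map formed by its coefficients. An operator $A$ has *weight* $\omega$ if
$$\int AF\,dK=\omega\int F\,dK,\qquad F\in C_c^\infty(\Omega).$$
This identity extends to test functions of the variables other than $w_i$, provided that $i\ne1$ or $\tau=0$. To see this, insert a cut-off $\varrho(w_i/n)$, and note that $A_i(w_i)\varrho'(w_i/n)/n\to0$ boundedly. Several variables can be removed in this way.

**Lemma 3.**

(a) *A field with $\tau=0$ and weight $0$ vanishes.*

(b) *If $l$ is affine and $l(w)\partial_v$ has weight $0$, then $l(W)=0$ almost surely.*

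(c) *There is a unique field $M$ with $\tau=0$ and weight $1$. It satisfies $M_0(v)=1+\gamma v$.*

(d) *If $t_0$ is dispersive and is not isolated in $C$, there is a unique field $N$ with $\tau=1$ and weight $0$. Moreover,*
$$g=\mathrm{id}+sN-hM+o(|s|+h)\quad\text{as }(g,h)\to(\mathrm{id},0)\text{ in }\mathcal S. \tag{11}$$

Part (c) is the infinitesimal form of the threshold stability in [12], Proposition 1. Part (d) is the additional symmetry.

**Proof.** (a) Test functions of $v$ alone show that $A_0p_\gamma$ is constant almost everywhere on $(0,\infty)$. Since $vp_\gamma(v)\to0$ at infinity, $A_0=0$. Now use $F=\phi(v)f(w_i)$ and let $\phi\uparrow1$. This shows that $A_i(w)P(W_i\in dw)$ is a multiple of Lebesgue measure. A non-zero multiple would give the law of $W_i$ infinite mass. So $A_i(W_i)=0$ almost surely, and $A_i=0$ because $W_i$ is non-degenerate. This also proves the uniqueness in (c) and (d).

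(b) For $f\in C_c^\infty(\mathbb R^d)$, the finite signed measure $E[l(W)f(W);V\in dv]$ has derivative zero on $(0,\infty)$. It therefore vanishes, which gives the claim.

For the remaining parts we use the following observation. Let $(g_n,h_n)\in\mathcal S$ with $0<e_n=\|g_n-\mathrm{id}\|+h_n\to0$. Let $(A,\omega)$ be a limit point of $(g_n-\mathrm{id},-h_n)/e_n$. Then $(A,\omega)\ne(0,0)$, and $A$ is a field with $\tau=\lim s_n/e_n$ along the subsequence. A first order expansion of $F\circ g_n$ shows that $A$ has weight $\omega$.

(c) Take $t=u=t_0$ and a small $h>0$, so that $s=0$ and $D=1-e^{-h}$. Lemma 1 gives
$$\lim_{h\downarrow0}\ \limsup_{\ell\to\infty}\|g-\mathrm{id}\|=0. \tag{12}$$
By (10), $\mathcal S$ contains pairs with $s=0$ and $h>0$ arbitrarily close to $(\mathrm{id},0)$. The observation yields $(A,\omega)$ with $\tau=0$, and $\omega\ne0$ by (a). Put $M=A/\omega$. The function $(1+\gamma v)p_\gamma(v)$ is the survival function of $V$. Test functions of $v$ therefore show that $(M_0(v)-1-\gamma v)p_\gamma(v)$ is constant, hence zero.

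(d) Given $\eta$, take $r$ and $\ell_0$ from Lemma 2. Let $u_n\to t_0$ in $C\setminus\{t_0\}$. The function $\delta_{t_0}$ is positive and continuous, with lower limit zero. So for large $n$ there is a first level $\ell_n>\ell_0$ at which $|u_n-t_0|=r\delta_{t_0}(\ell_n)$, and $\ell_n\to\infty$.

The transition map from $t_0$ to $u_n$ at level $\ell_n$ has $|s_n|=r$, and $\|g_n-\mathrm{id}\|\le\eta$ by Lemma 2. By (10), any limit point gives $(g,0)\in\mathcal S$ with $0<\|g-\mathrm{id}\|\le\eta$. Letting $\eta\to0$, we obtain a non-zero field $A$ of weight $0$. By (a) its $\tau$ is non-zero, and we put $N=A/\tau$.

Finally, by (a), every limit point in the observation satisfies $A=\tau N+\omega M$. In particular $(\tau,\omega)\ne(0,0)$. Thus $e_n=O(|s_n|+h_n)$ and $g_n-\mathrm{id}-s_nN+h_nM=o(e_n)$, which is (11). □

Under the hypotheses of (d), write
$$M_1(w)=\beta w+\alpha,\qquad N_0(v)=\mu v+c_0,\qquad N_1(w)=\nu w+b_0,\qquad\sigma=\nu-\mu.$$
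By (11), to first order $1/\kappa=1+\mu s-\gamma h$ and $1/\lambda_1=1+\nu s-\beta h$. Hence, in $\mathcal S$,
$$\kappa/\lambda_1=1+\sigma s+(\gamma-\beta)h+o(|s|+h). \tag{13}$$

**Lemma 4.** *Suppose that every point of $C$ is dispersive and that $t_0$ is a Lebesgue density point of $C$. Then $\beta\ge\gamma$ and $\sigma=0$.*

**Proof.** Suppose that $\gamma>\beta$. By (8), (10), (12) and (13), there is $h>0$ such that $\delta_{t_0}(\ell+h)\ge\delta_{t_0}(\ell)$ for all large $\ell$. Being positive and continuous, $\delta_{t_0}$ is then bounded away from zero. This contradicts dispersiveness.

Suppose next that $\sigma\ne0$. The idea is that $\delta_t(\ell)$ then has slope about $\sigma$ in $t$, at every level, and so cannot become small at all points of $C$.

By (13), choose $\eta$ so that $|\kappa/\lambda_1-1-\sigma s|\le|\sigma s|/4$ whenever $(g,0)\in\mathcal S$ and $\|g-\mathrm{id}\|\le\eta$. Take $r$ as in Lemma 2, so small that $\zeta=r|\sigma|/4<1$. By (10) and compactness,
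$$|\kappa/\lambda_1-1-\sigma s|\le|\sigma s|/4+\zeta/2$$
for every transition map with $h=0$, $\|g-\mathrm{id}\|\le\eta$, $t,u\in C$ close enough to $t_0$ and $\ell$ large enough. Choose $\ell_0$ and $I$ in Lemma 2 so that these last two requirements are met.

Since $t_0$ is a density point, there are points $u_n\in C\cap I$, $n\ge1$, with $\sigma(u_n-t_0)>0$, whose distances $d_n=|u_n-t_0|$ satisfy
$$\zeta d_{n+1}\le d_n-d_{n+1}\le2\zeta d_{n+1}.$$
Indeed, one can take $d_n\sim(1+3\zeta/2)^{-n}$ and discard the first terms.

Now fix any $\ell_1>\ell_0$, and put $\Delta(t)=\min_{\ell_0\le\ell\le\ell_1}\delta_t(\ell)>0$. Let $t,u\in C\cap I$ satisfy $\sigma(u-t)>0$ and $|u-t|\le r\Delta(t)$. By Lemma 2 and (8),
$$\Delta(u)\ge(1-\zeta/2)\Delta(t)+\tfrac34|\sigma|\,|u-t|. \tag{14}$$

We claim that $\Delta(u_n)\ge|\sigma|d_n/2$ for every $n$. For large $n$, this follows from (14) with $t=t_0$. If it holds for $n+1$, then $d_n-d_{n+1}\le2\zeta d_{n+1}\le r\Delta(u_{n+1})$. So (14) applies with $t=u_{n+1}$ and $u=u_n$, and gives
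$$\Delta(u_n)\ge\frac{|\sigma|d_n}{2}+\frac{|\sigma|}{4}(d_n-d_{n+1}-\zeta d_{n+1})\ge\frac{|\sigma|d_n}{2}.$$
The claim follows by downward induction. The point $u_1$ does not depend on $\ell_1$. Hence $\delta_{u_1}(\ell)\ge|\sigma|d_1/2$ for all $\ell\ge\ell_0$, although $u_1$ is dispersive. □

**Lemma 5.** *Under the hypotheses of Lemma 3(d), the law $G$ of $W_1$ solves an equation (4), and it is normal, gamma or reflected gamma if $\gamma=0$. If in addition $\beta\ge\gamma$ and $\sigma=0$, then $\gamma\ge-2$ and $(V,W_1)$ is of type $L_\gamma$.*

**Proof.** By passing to the margin $(V,W_1)$, we may assume that $d=1$.

*The commutation relation.* The field
$$MN-NM=\{(\beta-\gamma)w+\alpha+\mu-\gamma c_0\}\partial_v+(\nu\alpha-\beta b_0)\partial_w$$
has weight $0$. By Lemma 3(a), it equals $(\beta-\gamma)N$. Comparing coefficients gives
$$(\beta-\gamma)\mu=(\beta-\gamma)\nu=0,\qquad\alpha+\mu=\beta c_0,\qquad\nu\alpha=(2\beta-\gamma)b_0. \tag{15}$$
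If $\beta\ne\gamma$, then $\mu=\nu=0$. In that case $b_0\ne0$ by Lemma 3(b), so $\beta=\gamma/2$. Thus $\beta\in\{\gamma,\gamma/2\}$.

*Pearson's equation.* Put
$$Q_2(w)=(\beta w+\alpha)(w+c_0)-\nu w-b_0,\qquad Q_1(w)=(1-\beta)w+c_0-\alpha.$$
These polynomials are not both zero. For $F=\phi(v)f(w)$,
$$M\{(w+c_0)F\}-(w+c_0)F-NF=\phi\,(Q_2f'-Q_1f)+v\phi'f\,\{\gamma(w+c_0)-\mu\}.$$
The left side has integral zero under $K$. Let $\phi\to1$ and $v\phi'\to0$, boundedly on $(0,\infty)$. This proves (4), that is, $(Q_2G)'=-Q_1G$ in the sense of distributions.

Since $G$ is non-degenerate, $Q_2\not\equiv0$. On each interval where $Q_2\ne0$, the density of $G$ is a multiple of
$$|Q_2|^{-1}\exp\Big(-\int Q_1/Q_2\Big). \tag{16}$$
The measure $Q_2G$ has a density of locally bounded variation. Its one-sided limits at a zero of $Q_2$ vanish, since otherwise $G$ would be infinite. Its derivative $-Q_1G$ therefore has no atoms. So $G$ can have an atom only at a common zero of $Q_1$ and $Q_2$.

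*Case $\gamma=0$.* Here $\beta=0$, $Q_1$ is monic and $\deg Q_2\le1$. If $Q_2$ is constant, (16) shows that $G$ is normal. Otherwise, an affine change of variable reduces the equation to $Q_2=w$, $Q_1=w-\rho$. The density on each half-line is then a multiple of $|w|^{\rho-1}e^{-w}$. Finiteness and non-degeneracy force it to vanish for $w<0$, and force $\rho>0$. There is no atom, so $G$ is a gamma law in the new variable.

If $\sigma=0$, then (15) gives $\nu=\mu=-\alpha$ and $\alpha^2=0$. Thus $Q_2$ is constant, $G$ is normal and $M=\partial_v$.

In the two remaining cases, assume that $\sigma=0$ and $\beta\ge\gamma$. Since $\beta\ne0$, we can translate $w$ so that $\alpha=0$.

*Case $\beta=\gamma/2\ne0$.* Then $\gamma<0$. By (15), $c_0=0$, so $Q_2=\beta w^2-b_0$ with $b_0\ne0$, and $Q_1=(1-\beta)w$. The function (16) is $|Q_2|^{-1/\gamma-1/2}$, which is not integrable at infinity. So $Q_2$ has two real zeros, and $G$ lives between them, without atoms. After scaling, its density is $f_\gamma(0,\cdot)$, where for the moment the first formula in (3) is used for any $\gamma<0$.

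*Case $\beta=\gamma\ne0$.* By (15), $b_0=0$ and $\nu=\mu=\gamma c_0$. Hence $Q_2=\gamma w^2$ and $Q_1=(1-\gamma)w+c_0$. The function (16) is proportional to $|w|^{-1/\gamma-1}e^{c_0/(\gamma w)}$. It is integrable on one of the half-lines $\pm w>0$ only if $\gamma>0$ and $c_0w<0$ there. In particular $c_0\ne0$, so there is no atom. After scaling, and a reflection if necessary, the density is $f_\gamma(0,\cdot)$.

*The joint law.* In all three cases $M=(1+\gamma v)\partial_v+\beta w\partial_w$. Its flow $T_h$ maps $\Omega$ into $\Omega$ for $h\ge0$. Since $M$ has weight $1$,
$$\frac{d}{dh}\int F\circ T_{-h}\,dK=-\int F\circ T_{-h}\,dK,\qquad F\in C_c^\infty(\Omega).$$
So $K(T_hB)=e^{-h}K(B)$ for Borel sets $B\subset\Omega$. With $v=(e^{\gamma h}-1)/\gamma$, read as $v=h$ if $\gamma=0$, this gives
$$K((v,\infty)\times dw)=e^{-(1+\beta)h}f_\gamma(0,e^{-\beta h}w)\,dw=f_\gamma(v,w)\,dw.$$
The left side is non-increasing in $v$. For $\gamma<0$, this forces $-1/\gamma-1/2\ge0$, that is, $\gamma\ge-2$. □

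**Proof of Theorem 2.** It suffices to work in each $E_J$. The coordinatewise invertible affine images of the laws $L_\gamma$ form a $\sigma$-compact set of laws. So do the normal, gamma and reflected gamma laws. The laws solving some equation (4) form a closed set. The exceptional subsets of $E_J$ in (i) and (ii) are therefore Borel.

(i) If the exceptional set had positive measure, it would contain a uniform set $C$ with a density point $t_0$. By Lemmas 4 and 5, $t_0$ would not be exceptional.

(ii) If the exceptional set were uncountable, it would contain a uniform set with a non-isolated point. This contradicts Lemma 5.

(iii) Suppose that uncountably many points of $\mathcal T\cap E_J$ are not dispersive. Choose among them a uniform set $C$ with a non-isolated point $t_0$. The function $\delta_{t_0}$ is eventually bounded away from zero. So for $u\in C\setminus\{t_0\}$ close enough to $t_0$, Lemma 2 applies with every $\ell_1$. It gives $\chi(t_0,u)\ge1-\varepsilon>0$, a contradiction. □

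In the next two proofs $d=1$, and we return to the normalizing functions of (1). By Theorem 2, we may restrict attention to directions with $K_t=L_0$, after adjusting $a_t$ and $m_t$. Let $\psi,a,m$ be the values of these functions at $x=q_t(\ell)$, and put $V_\ell=(X_t-x)/\psi$ and $W_\ell=(Y-m)/a$. For every $h>0$, as $\ell\to\infty$,
$$e^\ell P\{(V_\ell,W_\ell)\in\cdot\}\Rightarrow e^{-v}\varphi(w)\,dv\,dw\quad\text{on }\{v>-h\}. \tag{17}$$
Indeed, apply (1) at level $\ell-h$. Since $L_0$ is a product with an exponential factor, $(V_{\ell-h}-h,W_{\ell-h})$ converges in law to $L_0$ given $H_t(\ell)$. By convergence of types, this normalization is asymptotically equivalent to $(V_\ell,W_\ell)$, and (17) follows.

**Proof of Theorem 3.** For every real $t$, let $\operatorname{med}_\ell(t)$ be the smallest median of $Y$ given $H_t(\ell)$. For $t<u$, put $H=H_t(\ell)$, $H'=H_u(\ell)$ and $y^*=\{q_u(\ell)-q_t(\ell)\}/(u-t)$. By (6), $Y\le y^*$ on $H\setminus H'$ and $Y\ge y^*$ on $H'\setminus H$. Consequently,
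$$P(Y\le y\mid H)-P(Y\le y\mid H')=\begin{cases}e^\ell P(Y\le y,\ H\setminus H'),&y<y^*,\\ e^\ell P(Y>y,\ H'\setminus H),&y\ge y^*.\end{cases} \tag{18}$$
So $\operatorname{med}_\ell$ is non-decreasing. Its absolute value is at most the quantile $y_\ell$ of $|Y|$ of order $1-e^{-\ell}/4$. For $\Lambda>0$, let
$$O_\ell(\Lambda)=\{t:\ \operatorname{med}_\ell(u)-\operatorname{med}_\ell(t)>\Lambda y_\ell(u-t)\text{ for some }u>t\}.$$
By the Hardy–Littlewood maximal inequality for the measure $d\operatorname{med}_\ell$, this set has outer measure at most $C_0/\Lambda$, where $C_0$ is an absolute constant.

Now let $K_t=L_0$ and take $u=t+\psi/a$. The boundary of $H'$ is a line $V_\ell+W_\ell=c_\ell$, and $y^*=m+ac_\ell$. Apply (18) with $y=m+\eta a$, where $0<\eta<1$. According to whether $c_\ell>\eta$ or $c_\ell\le\eta$, its right side is at least
$$e^\ell P(V_\ell>0,\ V_\ell+W_\ell<0)\quad\text{or}\quad e^\ell P(-1<V_\ell<0,\ V_\ell+W_\ell>1).$$
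By (17), both quantities eventually exceed an absolute constant $c_*>0$. Choose $\eta$ with $\Phi(\eta)-c_*<1/2$. Then $\operatorname{med}_\ell(u)\ge m+\eta a$ for large $\ell$, whereas $\operatorname{med}_\ell(t)=m+o(a)$. Hence, eventually,
$$\frac{\operatorname{med}_\ell(u)-\operatorname{med}_\ell(t)}{u-t}\ge\frac{\eta a^2}{2\psi}.$$

The tail assumption gives $y_\ell\le B_tq_t(\ell)$ for large $\ell$. If $a_t(x)^2/\{x\psi_t(x)\}\to\infty$, it follows that $t\in O_\ell(\Lambda)$ for all large $\ell$, whatever $\Lambda$. By continuity of outer measure from below, such $t$ form a set of outer measure at most $C_0/\Lambda$. Let $\Lambda\to\infty$. □

**Proof of Proposition 1.** Take $\ell=\log n$. By (17) and the Poisson limit theorem for sample point processes ([15], Proposition 3.21), the normalized sample converges on each set $\{v>-h\}$ to a Poisson process with intensity $e^{-v}\varphi(w)$. The second coordinates of its $k$ highest points are independent standard normal variables. Hence
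$$\big((\bar Y-m)/a,\ S_Y/a\big)\Rightarrow(\bar W,S_W).$$
Also by (17), $\{x_n-q_t(\ell)\}/\psi$ has a finite limit, and $\theta_t(x_n,m+az)\to\Phi(z)$ uniformly in $z$. This proves the first assertion.

Let $W_0$ be a further independent standard normal variable. Then $E[\Phi(\bar W+zS_W)]=P(W_0\le\bar W+zS_W)$, and $(W_0-\bar W)/(S_W\sqrt{1+1/k})$ has the Student law with $k-1$ degrees of freedom. The second assertion follows because $\theta_t$ is bounded. □

**Proof of Theorem 4.** Define $E_J\subset\mathbb R^d$ as before, and apply Lemmas 3–5 on each line parallel to the $i$th axis, with $Y_i$ in the role of $Y_1$. As in the proof of Theorem 2, at almost every dispersive point of the line, $(V,W_i)$ is of type $L_\gamma$ and there is an operator of weight $0$ of the form
$$N^i=\{w_i+N_0^i(v)\}\partial_v+\sum_j(\nu_{ij}w_j+b_{ij})\partial_j.$$
The laws admitting such an operator form a countable union of closed sets, so the exceptional set is Borel. By Fubini's theorem, both properties hold for all $i$ at almost every dispersive $t\in\mathbb R^d$.

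Fix such a $t$. Standardize the $W_i$ so that each $(V,W_i)$ has law $L_\gamma$, and rescale the $N^i$ to keep the above form. Lemma 3(a) and the proof of Lemma 5, applied to these margins, give
$$M=(1+\gamma v)\partial_v+\beta\sum_jw_j\partial_j.$$
They also show that $\beta=\gamma/2$ and $N_0^i=0$ if $\gamma\le0$. If $\gamma>0$, they give $\beta=\gamma$, $N_0^i=-\gamma(1+\gamma v)$ and $\nu_{ii}=-\gamma^2$. As before, $MN^i-N^iM=(\beta-\gamma)N^i$. This yields $\nu_{ij}=0$ if $\gamma<0$, and $b_{ij}=0$ if $\gamma>0$.

*Case $\gamma\le0$.* The computation leading to (4) now gives
$$E\sum_j(\beta W_iW_j-\nu_{ij}W_j-b_{ij})\,\partial_jf(W)=(1-\beta)\,E[W_if(W)]. \tag{19}$$
This extends to polynomials $f$, since all moments of $W$ are finite. If $\gamma=0$, take $f=w_j^{2n}$. The margins are standard normal, so Hölder's inequality gives
$$2n|\nu_{ij}|\,EW_j^{2n}=|E[W_iW_j^{2n}]|\le E|W_j|^{2n+1}=O(\sqrt n)\,EW_j^{2n}.$$
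Thus $\nu_{ij}=0$ in this case too.

For $z\in\mathbb R^d$, put $R=\langle z,W\rangle$ and $\Sigma(z)=-\sum_{i,j}b_{ij}z_iz_j$. Apply (19) to $f=\langle z,w\rangle^n$, multiply by $z_i$ and sum over $i$. We obtain $ER=0$ and
$$\{1-(n+1)\beta\}\,ER^{n+1}=n\Sigma(z)\,ER^{n-1},\qquad n\ge1.$$
Since $\beta\le0$, the variable $R$ has the same moments as $\{\Sigma(z)/\Sigma(e_1)\}^{1/2}W_1$. The latter is Gaussian or bounded, so the two laws agree. Hence $W$ is elliptical, and Gaussian if $\gamma=0$. In the latter case $M=\partial_v$, and its flow shows, as in Lemma 5, that $V$ and $W$ are independent.

*Case $\gamma>0$.* On the margin $(V,W_1,W_2)$, the operator
$$N^1N^2-N^2N^1=\{(\nu_{12}+\gamma^2)w_2-(\nu_{21}+\gamma^2)w_1\}\partial_v$$
has weight $0$. If it is non-zero, Lemma 3(b) shows that the positive variables $W_1$ and $W_2$ are proportional. They have the same law, so they are equal. If it is zero, then $N^1-N^2=(w_1-w_2)\partial_v$, and again $W_1=W_2$. The same argument applies to every pair of coordinates. □
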